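# Robust connectionist modal logic: Exact error bounds for recursive reasoning with imperfect networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A connectionist modal system reasons by connecting local networks, each of which has been learned and may be wrong. In this paper, we determine how far local errors can spread through recursive reasoning. We work with finite multi-agent Kripke models with a common prior, and with programs that combine belief modalities with arbitrarily nested least and greatest fixed points. These programs include the μ-calculus of belief and default negation under the well-founded semantics. We show that, for each program, the closure of the set of joint distributions of inputs, faults and conclusions is a computable polytope. One linear program therefore gives the worst-case error over models of all sizes. This error is either at most linear in the local error or does not tend to zero with it, and deciding which is EXPTIME-complete. We also show that a failure may appear only in models whose size is a tower of exponentials, of any prescribed height, in the inverse of the local error. Finally, if negation is evaluated by plain iteration of the networks, robustness is undecidable, even for programs that always converge.

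*Keywords:* Neural-symbolic learning systems; Modal logics; PAC semantics; Fixed points; Common belief

## 1. Introduction

Neural-symbolic systems are meant to reason with what they have learned. In the Connectionist Modal Logic (CML) of d'Avila Garcez, Lamb and Gabbay [4], small networks are trained separately, connected according to a Kripke frame, and run to a fixed point. The soundness theorem of CML assumes that every network implements its clauses exactly. Training can only promise that most of them do.

Valiant's robust logics [19] address this gap for bounded chains of learned rules, where errors add up along the chain. Recursive modal reasoning offers no such bound. One wrong belief may support another agent's belief, which supports a third, and so on across the model. The question is which conclusions of a modal program survive local error, and with what accuracy.

In this paper, we answer this question for finite Kripke models in which each agent has an information partition and all agents share a prior. Faults and errors are measured by that prior. Programs use the modalities "agent $i$ believes with probability at least (or more than) $p$", and may nest least and greatest fixed points to any depth. We prove the following.

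1. For each program, the joint distributions of inputs, faults and conclusions have a computable polytope as their closure (Theorem 12).
2. A conclusion survives vanishing local error if and only if it obeys a linear error bound, and if and only if it has a certificate that can be checked one world at a time (Theorem 13). This is EXPTIME-complete to decide (Theorem 14).
3. Testing cannot replace such certificates. For every $r$, some conclusion can fail almost everywhere under arbitrarily rare faults, although on models with $W$ worlds its error is at most the fault probability times $O(\log^{(r)}W)$ (Theorem 15).
4. If negation is instead evaluated by iteration from the empty interpretation, as in [4], robustness is undecidable, even for two agents and programs that always converge (Theorem 17).

The closest earlier results come from game theory. The critical path theorem of Kajii and Morris [11] gives the error bound for one program, common $p$-belief [14]. Oyama and Takahashi [16] extend it to generalised belief operators. Morris, Oyama and Takahashi [15] characterise the smallest equilibria of binary-action supermodular games by linear inequalities on a random ordering of the players. In our terms, these results concern one recursive atom per agent and a single fixed point. We take from them the idea of randomising over orders of derivation. Gossner and Veiel [8] report a polyhedral description of rationalisable outcomes, which again involves a single fixed point.

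In logic, Mocanu, Belle and Juba [13] bring PAC semantics to multi-agent beliefs without fixed-point operators. Satisfiability of probabilistic μ-calculi without a common prior is treated in [3]. Our proof combines the ranks of μ-calculus theory [10,18] with the order-hiding sequences that Gravin, Sun and Tang [9] constructed for online algorithms.

Section 2 defines programs and faulty ensembles. Section 3 proves the characterisation and its consequences. Section 4 illustrates it on the muddy children puzzle. Section 5 proves the two negative results, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Belief programs

There are agents $1,\dots,n$. We add an auxiliary agent $0$, who stands for the network local to each world. A *situation* is a truth assignment to a finite set of input letters.

**Definition 1.** A *model* consists of a finite set $\Omega$ of worlds, a probability $\Pr$ that is positive on each world, a situation $\theta(\omega)$ for each world, and a partition of $\Omega$ into *cells* for each agent. The cells of agent $0$ are the singletons. Cells of different agents are regarded as distinct.

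The formula $B_i^{\ge p}\beta$ holds in a cell $C$ of agent $i$ if $\Pr(\beta\mid C)\ge p$, and similarly for $B_i^{>p}$. The usual modalities are $K_i=B_i^{\ge1}$ and $\Diamond_i=B_i^{>0}$.

**Definition 2.** A *program* has disjoint finite sets of atoms $X_0,\dots,X_n$, with union $X$ of size $m$. Each $x\in X_i$ has a *priority* $\pi(x)\in\{1,\dots,d\}$ and one clause
$$B_i^{\triangleright p}\beta_x\to x .$$
Here $\triangleright\in\{>,\ge\}$ and the rational $p\in[0,1]$ may depend on $x$. The body $\beta_x$ is built by $\wedge$ and $\vee$ from truth constants, input literals and atoms of $X$.

For $S\subseteq X$, put $f_x(\theta,S)=\mathbf 1[(\theta,S)\models\beta_x]-p$. This function is nondecreasing in $S$.

### 2.2. Ensembles with faulty networks

The ensemble of a program on a model has one network for each cell. Its set $V$ of output neurons consists of the pairs $(C,x)$, where $C$ is a cell of some agent $i$ and $x\in X_i$. Neurons inherit the priorities of their atoms. For $I\subseteq V$, let $I(\omega)$ be the set of atoms $x$ such that $(C,x)\in I$ for a cell $C$ containing $\omega$. The neuron $v=(C,x)$ should compute the monotone function
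$$g_v(I)=1\iff \sum_{\omega\in C}\Pr(\omega\mid C)\,f_x(\theta(\omega),I(\omega))\ \triangleright\ 0. \tag{1}$$

The *solution* of a system $(g_v)_{v\in V}$ of monotone Boolean functions is its nested fixed point. Priority $1$ is outermost. Odd priorities take least fixed points and even priorities take greatest fixed points.

Naming subformulas by atoms translates the μ-calculus of the modalities $B_i^{\triangleright p}$ into programs in the standard way [1]. Well-founded negation needs two priorities. Give each atom $x$ priority $1$, and replace its default negation by an atom $\bar x$ of priority $2$ with the dual clause. The solution is then the alternating fixed point of [20].

**Definition 3.** A *run* consists of a model, a set of *faulty* cells, and the solution $I$ of a system that obeys (1) on all other cells, which are called *sound*. Neurons of faulty cells may compute any monotone functions, including constants. Let $F(\omega)$ be the set of agents whose cell at $\omega$ is faulty. The *outcome* of the run is the distribution of $(\theta(\omega),F(\omega),I(\omega))$.

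**Definition 4.** Let the *premise* $\varphi$ and the *conclusion* $\psi$ be Boolean formulas over input letters and atoms. A world is *exceptional* if $F(\omega)\neq\emptyset$ or $\varphi$ fails there. Write $\mathrm{Exc}$ for this event. The *worst-case error* is
$$e(\varepsilon)=\sup\{\Pr(\neg\psi): \text{runs with }\Pr(\mathrm{Exc})<\varepsilon\},$$
with $\sup\emptyset=0$. We say that $\varphi$ *robustly entails* $\psi$ if $e(\varepsilon)\to0$ as $\varepsilon\to0$.

### 2.3. Ranks and order-hiding sequences

Let $I\subseteq V$, and let $\rho_1,\dots,\rho_d:V\to\mathbb N$ be *ranks*. Call $v$ *inductive* if $v\in I$ and $\pi(v)$ is odd, or if $v\notin I$ and $\pi(v)$ is even. Say that $w$ *supports* $v$ if

- $w\in I\iff v\in I$;
- $\rho_q(w)\le\rho_q(v)$ for all $q\le\pi(v)$; and
- this inequality is strict for $q=\pi(v)$ when $v$ is inductive.

Let $Y_v$ be the set of supporters of $v$. Call $v$ *justified* if either $v\in I$ and $g_v(Y_v)=1$, or $v\notin I$ and $g_v(V\setminus Y_v)=0$. The next lemma is a form of the signature theorem [10,18].

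**Lemma 5.** *A set $I$ is the solution if and only if there are ranks under which every neuron is justified.*

**Proof.** We use two standard facts [1,6]. First, consider the game in which, at $v$, Verifier chooses $Y$ with $g_v(Y)=1$ and Refuter chooses the next position in $Y$. A player who cannot move loses. Verifier wins an infinite play if the least priority seen infinitely often is even. Then the solution is Verifier's winning set, and one positional strategy wins on all of it. Second, the complement of the solution solves the dual system $Y\mapsto1-g_v(V\setminus Y)$, with the roles of odd and even exchanged.

($\leftarrow$) From $v\in I$, let Verifier always choose the set of supporters. If the least recurring priority $q$ of a play were odd, then $\rho_q$ would eventually never increase and would decrease infinitely often. So $I$ is contained in the solution. Dually, $V\setminus I$ is contained in its complement.

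($\to$) A positional winning strategy defines a directed graph on $I$ in which every cycle has even least priority. For odd $q$, let $\rho_q(v)$ be the greatest number of visits to priority $q$ on a walk from $v$ that avoids smaller priorities, or $0$ if $\pi(v)<q$. This number is finite. For even $q$, put $\rho_q=0$ on $I$. Every successor of $v$ then supports $v$, so $v$ is justified by monotonicity. The dual system supplies the ranks on $V\setminus I$. ∎

We also need the following result. Write $z_J$ for the subsequence of $z$ with index set $J$.

**Lemma 6** ([9], Lemma 2.4). *For all $m$ and $\eta>0$, there is a finitely supported random sequence of positive integers $z_1<\dots<z_m$ such that $z_J$ and $z_{J'}$ are within total variation distance $\eta$ whenever $|J|=|J'|$.*

## 3. Robust connectionist modal logic

We begin with an example of how errors spread, in the style of the electronic mail game [17].

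**Example 7.** Take the clauses $B_1^{\ge1/2}x_2\to x_1$ and $B_2^{\ge1/2}x_1\to x_2$, both of priority $1$. Without faults, both atoms are false everywhere. Now take $T$ equally likely worlds, with cells $\{\omega_1\},\{\omega_1,\omega_2\},\{\omega_2,\omega_3\},\dots,\{\omega_T\}$ belonging alternately to the two agents. If the first cell wrongly outputs its atom, both atoms become true everywhere. The fault has probability $1/T$.

In about half of these worlds $x_1$ is derived before $x_2$, and in the others it is derived after. We shall show that such statistics determine everything that can happen. The difficulty is to rebuild a model from them. A cell fixes the ranks of all its atoms, and the gaps between these ranks may reveal how they interleave with the ranks of other agents. This would change the beliefs in the cell. Lemma 6 removes that information.

### 3.1. Histories

**Definition 8.** A *history* is a tuple $h=(\theta,F,S,\preceq_1,\dots,\preceq_d)$, where $\theta$ is a situation, $F$ is a set of agents, $S\subseteq X$, and each $\preceq_q$ is a total preorder on $X$. The *view* of an agent $i\ge1$ consists of $S\cap X_i$ and the restrictions of the preorders to $X_i$. The view of agent $0$ is all of $h$ except $F$. The *class* $H_{i,u}$ is the set of histories in which $i\notin F$ and $i$ has view $u$.

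The definition of support only compares ranks. It therefore applies to the atoms of a history, with $S$ in place of $I$. Let $Y_x\subseteq X$ be the set of supporters of $x$, and define the *slack*
$$s_x(h)=\begin{cases}f_x(\theta,Y_x)&\text{if }x\in S,\\ -f_x(\theta,X\setminus Y_x)&\text{if }x\notin S.\end{cases}$$

A distribution on $H_{i,u}$ *passes* if $\mathbb E[s_x]\ge0$ for all $x\in X_i$, with strict inequality in two cases: when $x\in S$ and its clause uses $>$, and when $x\notin S$ and its clause uses $\ge$. The view determines which case applies.

**Definition 9.** A distribution $\sigma$ on histories is *coherent* if $\sigma(\cdot\mid H_{i,u})$ passes whenever $\sigma(H_{i,u})>0$. The *outcome* of a distribution on histories is its marginal on $(\theta,F,S)$.

Given a model, its faulty cells, a set $I$ and ranks, each world has a history, whose preorders compare the ranks of the neurons at that world. All worlds of a sound cell of agent $i$ have histories in one class $H_{i,u}$. The supporters of $(C,x)$ at a world $\omega\in C$ are exactly the supporters of $x$ in the history of $\omega$. Hence (1) gives:

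> (∗) All neurons of a sound cell are justified if and only if the distribution of histories in that cell passes.

#### Soundness

**Theorem 10.** *The outcome of every run is the outcome of a coherent distribution.*

**Proof.** Take the ranks of Lemma 5, and let $\sigma$ be the distribution of the history of a random world. The event $H_{i,u}$ is a union of sound cells of agent $i$. Each of them passes by (∗), and so does their mixture. ∎

### 3.2. Realising histories in an ensemble

Let $H$ be the set of all histories. The following algorithm turns a coherent $\sigma$ and a number $\eta>0$ into a faulty ensemble.

**Realisation algorithm**

1. Draw $h$ from $\sigma$. Independently, draw $d$ independent sequences $z^1,\dots,z^d$ as in Lemma 6, with accuracy $\eta/(nd|H|)$.
2. If $x$ lies in the $j$-th lowest equivalence class of $\preceq_q$, put $\rho_q(x)=z^q_j$. The *label* $\tau_i$ of an agent $i\ge1$ lists all ranks of the atoms in $X_i$. Let $L_{i,h}$ be its distribution given $h$.
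3. For each view $u$ of $i$, let $L_{i,u}(\tau)$ be the minimum of $L_{i,h'}(\tau)$ over all histories $h'$ in which $i$ has view $u$. If $u_i$ is the view of $i$ in $h$, draw a bit $b_i$ that equals $1$ with probability $L_{i,u_i}(\tau_i)/L_{i,h}(\tau_i)$.
4. The worlds are the tuples $(h,z^1,\dots,z^d,b_1,\dots,b_n)$ of positive probability. Each carries the situation of its history.
5. For $i\ge1$, two worlds share a cell of $i$ if they agree on $u_i$, on $\tau_i$, on $b_i$, and on whether $i\in F$.
6. A cell of $i$ is faulty if $i\in F$, or if $i\ge1$ and $b_i=0$. It then outputs the constant set $S\cap X_i$.

#### Completeness

**Theorem 11.** *The run of this ensemble satisfies $I(\omega)=S$ in every world, and $F(\omega)=F$ with probability at least $1-\eta$. In particular, its outcome is within total variation distance $\eta$ of the outcome of $\sigma$.*

**Proof.** Suppose that $i\ge1$ has the same view $u$ in $h$ and $h'$. For each $q$, the set $X_i$ meets equally many equivalence classes of $\preceq_q$ in the two histories. The label is the same function of the corresponding subsequences of $z^1,\dots,z^d$. By Lemma 6 and independence, $L_{i,h}$ and $L_{i,h'}$ are within distance $\eta/(n|H|)$. Summing over the histories $h'$ with view $u$,
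$$\Pr(b_i=0\mid h)=\sum_\tau\big(L_{i,h}(\tau)-L_{i,u}(\tau)\big)\le\sum_{h'}\sum_\tau\big(L_{i,h}(\tau)-L_{i,h'}(\tau)\big)^+\le\frac\eta n .$$
This proves the claim about $F$.

The set $S\cap X_i$ and the ranks of the atoms in $X_i$ are constant on each cell of $i$. They therefore define a set $I\subseteq V$ and ranks on $V$. In each world, these ranks induce the preorders of $h$. By Lemma 5, it suffices to show that every neuron is justified.

Neurons of faulty cells are justified because they are constant.

Let $C$ be a sound cell of $i\ge1$, with view $u$ and label $\tau$. For every $h\in H_{i,u}$, Step 3 gives
$$\Pr(h\text{ and }C)=\sigma(h)\,L_{i,u}(\tau).$$
The second factor does not depend on $h$. So the distribution of $h$ in $C$ is exactly $\sigma(\cdot\mid H_{i,u})$, which passes. Slacks do not depend on the set of faulty agents, so (∗) applies.

Finally, the slacks are constant on each class $H_{0,u}$. By coherence, every sound cell of agent $0$ passes as well. ∎

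### 3.3. Computing the worst-case error

Call a class *possible* if some distribution on it passes. Call a history *admissible* if every class containing it is possible. Let $Q$ be the polytope of distributions $\sigma$ on admissible histories that satisfy
$$\sum_{h\in H_{i,u}}\sigma(h)\,s_x(h)\ge0\qquad\text{for all } i,\ u \text{ and } x\in X_i. \tag{2}$$

**Theorem 12.** *For every program, the closure of the set of outcomes of runs is the polytope of outcomes of members of $Q$. Moreover, for $\varepsilon>\varepsilon_0=\min_{\sigma\in Q}\sigma(\mathrm{Exc})$,*
$$e(\varepsilon)=\max\{\sigma(\neg\psi):\sigma\in Q,\ \sigma(\mathrm{Exc})\le\varepsilon\}. \tag{3}$$
*On this range $e$ is concave and piecewise linear. No run has $\Pr(\mathrm{Exc})<\varepsilon_0$.*

**Proof.** Coherent distributions lie in $Q$. We show that they are dense in it. For each possible class $H_{i,u}$, choose a passing distribution and replace $F$ by the set of all agents other than $i$. The result still passes, and gives no mass to any other class. Let $\sigma_0$ be the average of these distributions and one history in which every agent is faulty. For $\sigma\in Q$ and $0<t\le1$, the mixture $(1-t)\sigma+t\sigma_0$ is coherent, since it gives mass to no impossible class and $\sigma_0$ supplies the strict inequalities.

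The first claim now follows from Theorems 10 and 11. It gives the last claim and the inequality $\le$ in (3). For $\ge$, mix a maximiser with a small amount of a distribution attaining $\varepsilon_0$, and approximate the mixture by runs. The right-hand side of (3) is the value of a linear program as a function of one bound, so it is concave and piecewise linear. ∎

The dual of this linear program is a sound and complete proof system for robust entailment.

**Theorem 13.** *For every program, premise and conclusion, the following are equivalent.*

(i) *$\varphi$ robustly entails $\psi$.*

(ii) *No $\sigma\in Q$ has $\sigma(\mathrm{Exc})=0<\sigma(\neg\psi)$.*

(iii) *There are rationals $c\ge0$ and $\lambda_{i,u,x}\ge0$ such that every admissible history $h$ satisfies*
$$\mathbf 1[\neg\psi]+\sum_{i\notin F}\sum_{x\in X_i}\lambda_{i,u_i,x}\,s_x(h)\le c\cdot\mathbf 1[\mathrm{Exc}], \tag{4}$$
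*where $u_i$ is the view of $i$ in $h$.*

(iv) *For some $c$, every run satisfies $\Pr(\neg\psi)\le c\Pr(\mathrm{Exc})$.*

**Proof.** By Theorem 12, a distribution violating (ii) can be approximated by runs, which then violate (i).

Assume (ii). After normalisation, it says that every nonnegative vector $\sigma$ on admissible histories that satisfies (2) and $\sigma(\mathrm{Exc})\le0$ also satisfies $\sigma(\neg\psi)\le0$. Farkas' lemma gives (iii).

Assume (iii), and average (4) over the distribution that Theorem 10 assigns to a run. The double sum has nonnegative mean by (2), which gives (iv). Clearly (iv) implies (i). ∎

Suppose, then, that the networks of agent $i$ are faulty on cells of total probability $\varepsilon_i$. A certificate (4) bounds the error by $c\,(\Pr(\neg\varphi)+\sum_i\varepsilon_i)$, whatever the number of worlds or the depth of the recursion. If no certificate exists, no positive local error rate guarantees arbitrarily accurate conclusions.

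**Theorem 14.** *Deciding robust entailment is EXPTIME-complete. Hardness holds for two agents and programs without recursion.*

**Proof.** We may assume $d\le2m$. There are at most $2^{n+1}2^m m^{md}$ histories for each situation. The possible classes, and then condition (ii) of Theorem 13, are determined by exponentially many linear programs of exponential size.

For hardness, take an alternating polynomial-space machine and an input [2]. Assume that all computations halt, and that each non-halting configuration has two successors, indexed by $b\in\{0,1\}$. Make accepting configurations existential, with the initial configuration as both successors. Add to each configuration a colour in $\{1,2\}$ that changes at every step.

A situation encodes a triple $(\gamma,b,\gamma')$. The *own configuration* of agent $i$ is $\gamma$ if $\gamma$ has colour $i$, and $\gamma'$ otherwise. With $j$ the colour of $\gamma'$, the premise states that:

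- $\gamma'$ is the $b$-successor of $\gamma$ and is not rejecting;
- agent $j$ knows every bit of its own configuration;
- $B_j^{\ge1/4}(\gamma\text{ has colour }j\text{ and }b=b_0)$ holds for both values of $b_0$ if $\gamma'$ is universal, and for some value otherwise.

This needs polynomially many atoms, whose bodies mention only inputs. The conclusion states that $\gamma'$ is not the initial configuration, in either colour.

Suppose the machine accepts. Follow a winning strategy and toss a fair coin at universal configurations. Take a stationary distribution of this Markov chain. Let the worlds be its transitions, with their stationary probabilities, and let each agent observe its own configuration. Half of the mass of each cell is outgoing, so the premise holds everywhere. No cell is faulty, and the conclusion fails with positive probability. So the entailment is not robust.

Suppose the machine rejects, and take a run with $\Pr(\mathrm{Exc})=\varepsilon$. For a configuration $\kappa$ of colour $j$, let $N_\kappa$ be the union of the cells of $j$ that contain a non-exceptional world with $\gamma'=\kappa$. If $\kappa$ is rejecting, $N_\kappa$ is empty. If $\kappa$ is any other losing configuration, at least a quarter of each cell in $N_\kappa$ has $\gamma=\kappa$ and a bit $b$ leading to a losing successor $\kappa'$. Such a world is exceptional or lies in $N_{\kappa'}$. Hence
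$$\Pr(N_\kappa)\le4\Big(\varepsilon+\sum_{\kappa'}\Pr(N_{\kappa'})\Big),$$
where the sum is over the losing successors. Induction on the length of computations gives $\Pr(\neg\psi)=O(\varepsilon)$, with a constant independent of the run. ∎

## 4. Muddy children who may not hear

Reasoning in the muddy children puzzle starts once the caretaker's announcement is common knowledge. An explicit connectionist treatment of this step was left open in [4]. Let there be $n\ge2$ children, with the clauses
$$B_i^{\ge p}(x_1\wedge\dots\wedge x_n)\to x_i\qquad(1\le i\le n),$$
all of priority $2$. A child who has not heard the announcement is in a faulty cell that outputs nothing. Then $\psi=x_1\wedge\dots\wedge x_n$ expresses common $p$-belief that everybody has heard. The premise is trivially true. Without faults, $\psi$ holds everywhere.

The slack of a false atom is $p-1$ if it has no supporter, and $p$ otherwise. Let $\Sigma(h)$ be the sum of the slacks of the false atoms of sound children.

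Let $p<1/n$. If all children are sound and $\psi$ fails, a $\preceq_2$-minimal false atom has no supporter, so $\Sigma\le np-1$. If some child is faulty, then $\Sigma\le(n-1)p$. Therefore every history satisfies
$$(1-np)\,\mathbf 1[\neg\psi]+\Sigma\le(1-p)\,\mathbf 1[\mathrm{Exc}].$$
This is a certificate for
$$\Pr(\neg\psi)\le\frac{1-p}{1-np}\,\Pr(\mathrm{Exc}),$$
which is the critical path bound of Kajii and Morris [11].

Let $p\ge1/n$. Take $F=S=\emptyset$, tie all atoms in $\preceq_1$, and let $\preceq_2$ be a uniformly random linear order. Every mean slack is $p-1/n\ge0$. The classes involved are possible, since an atom that comes last has slack $p>0$. By Theorem 12, $e(\varepsilon)=1$ for every $\varepsilon>0$. In particular, arbitrarily rare faults can destroy common knowledge ($p=1$) almost everywhere.

## 5. The limits of testing and of iteration

### 5.1. Failures that small models do not show

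In Example 7, faults of probability $\varepsilon$ cause total failure on about $1/\varepsilon$ worlds. The models of Section 3.2 are far larger, because the sequences of Lemma 6 have a range of tower size. We now show that large models cannot be avoided. Put $\lg T=\max(1,\lceil\log_2T\rceil)$, and let $\lg^{(r)}$ be its $r$-fold iterate.

**Theorem 15.** *For every $r$, there are a two-agent program with only least fixed points, a conclusion $\psi$ and a constant $c$ such that, with a trivially true premise:*

(a) *$e(\varepsilon)=1$ for every $\varepsilon>0$;*

(b) *every run satisfies $\Pr(\neg\psi)\le c\,\Pr(\mathrm{Exc})\,\lg^{(r)}|\Omega|$.*

We first prove a lemma. A *shuffle* is an interleaving of the words $x_1\cdots x_k$ and $y_1\cdots y_k$. A pair $(s,t)$ of strictly increasing $k$-tuples *fits* a shuffle if substituting $s_j$ for $x_j$ and $t_j$ for $y_j$ gives a nondecreasing sequence. Let $\alpha$ be a finite measure on such tuples, of mass $\|\alpha\|$. Call $\alpha$ *$\eta$-blind* if, for every shuffle, there is a measure on fitting pairs that has mass at least $\|\alpha\|-\eta$ and both marginals at most $\alpha$.

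The proof uses the stepping-up function of [7]. A related tower bound, for a guessing game, appears in [9].

**Lemma 16.** *Let $k=3r+2$. If $\alpha$ is an $\eta$-blind measure on $k$-tuples from $\{0,\dots,T-1\}$, then $\|\alpha\|\le c_r\,\eta\lg^{(r)}T$, where $c_r$ depends only on $r$.*

**Proof.** Each marginal in the definition falls short of $\alpha$ by a measure of mass at most $\eta$. So if $s\in E$ implies $t\in E'$ for all pairs fitting some shuffle, then
$$\alpha(E)\le\alpha(E')+\eta. \tag{5}$$

For $r=0$, the shuffle $x_1x_2y_1y_2$ gives $\alpha(s_1\ge j)\le\alpha(s_1\ge j+1)+\eta$. Hence $\|\alpha\|\le T\eta$.

Let $r\ge1$ and $\ell=\lg T$. Let $\Delta(a,b)\in\{0,\dots,\ell-1\}$ be the highest binary position at which $a$ and $b$ differ, and put $\Delta(a,a)=-1$. For $a\le b\le c$ we have $\Delta(a,c)=\max(\Delta(a,b),\Delta(b,c))$. If $a<b<c$, then $\Delta(a,b)\ne\Delta(b,c)$. For indices $i<j<l$, put
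$$U_{ijl}=\{s:\Delta(s_i,s_j)<\Delta(s_j,s_l)\}.$$

For any two triples of indices, some shuffle forces
$$s_i\le t_{i'}<t_{j'}\le s_j<s_l\le t_{l'}.$$
Then $s\in U_{ijl}$ implies $t\in U_{i'j'l'}$. By (5), the measures of any two sets $U$ differ by at most $\eta$. Also,
$$U_{123}\subseteq U_{124}\supseteq U_{134}\subseteq U_{234}.$$
So $U_{123}$ and $U_{234}$ differ on a set of measure at most $3\eta$. The same holds for any four consecutive indices.

Let $R$ and $R'$ be the sets of tuples for which $\Delta(s_j,s_{j+1})$ is, respectively, strictly increasing and strictly decreasing in $j$. We have shown that the tuples outside $R\cup R'$ have measure at most $3k\eta$.

To bound $\alpha(R)$, send $s\in R$ to
$$s^*=(\Delta(s_1,s_4),\dots,\Delta(s_1,s_k)).$$
This is a strictly increasing $(k-3)$-tuple from $\{0,\dots,\ell-1\}$. Given a shuffle of the letters with indices $4,\dots,k$, prefix it by $x_1y_1y_2x_2x_3y_3$, and take the measure on fitting pairs provided by blindness. If $s\in R$, then $t\in U_{123}$, so $t\notin R'$. The pairs in $R\times R$ therefore have mass at least $\alpha(R)-(3k+1)\eta$.

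For such a pair and any $a\ge s_3$,
$$\Delta(s_1,a)\ge\Delta(s_2,s_3)>\Delta(s_1,s_2)\ge\Delta(s_1,t_1),$$
and hence $\Delta(t_1,a)=\Delta(s_1,a)$. Thus $s^*$ and $t^*$ arise by applying one nondecreasing map to the tails of $s$ and $t$, and they fit the given shuffle. The image of $\alpha$ restricted to $R$ is therefore $(3k+1)\eta$-blind. By induction,
$$\alpha(R)\le c_{r-1}(3k+1)\,\eta\lg^{(r)}T.$$

Replacing each entry $a$ by $2^\ell-1-a$ and reversing the tuple preserves blindness and exchanges $R$ with $R'$. So the same bound holds for $\alpha(R')$, and $c_r=3k+2(3k+1)c_{r-1}$ suffices. ∎

**Proof of Theorem 15.** Let $k=3r+2$. Give the atoms $x_j$ to agent $1$ and the atoms $y_j$ to agent $2$. Encode the $N$ shuffles as distinct situations. For each of these atoms $z$, with owner $i$, and each shuffle $\theta$, add an atom $z^\theta\in X_i$. All priorities are $1$, and the clauses are
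$$B_i^{\ge1/N}\Big(\theta\wedge\bigwedge\{z':z'\text{ precedes }z\text{ in }\theta\}\Big)\to z^\theta,\qquad K_i\Big(\bigwedge_\theta z^\theta\Big)\to z .$$
The conclusion is $\neg x_k$.

(a) Choose $\theta$ uniformly, and put $F=\emptyset$ and $S=X$. Order the atoms as in $\theta$, with the auxiliary atoms of each $z$ tied immediately below $z$. Agents $1$ and $2$ each have a single view, all mean slacks are $0$, and no strict inequality is required. This distribution is coherent, and Theorem 11 applies.

(b) Take a run with $\Pr(\mathrm{Exc})=\varepsilon$. The *stage* of a true neuron is the step at which it enters the least fixed-point iteration. Stages are below $T=m|\Omega|+1$. Let $A_1$ be the union of the sound cells of agent $1$ where $x_k$ holds. Define $A_2$ likewise with $y_k$.

The $N$ situations are disjoint. Hence, in a sound cell where $z$ holds, each has conditional probability exactly $1/N$. Moreover, in every world of that cell, the predecessors of $z$ are true and have smaller stages. Thus each cell in $A_i$ has a strictly increasing $k$-tuple of stages. In a world of $A_1\cap A_2$, the two tuples fit the shuffle of that world.

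If $\theta$ ends in $x_k$, a world of $A_1$ with situation $\theta$ lies in $A_2$ or is exceptional. So
$$\Pr(A_1)-N\varepsilon\le N\Pr(\theta\cap A_1\cap A_2)\le\Pr(A_2).$$
The symmetric inequalities hold if $\theta$ ends in $y_k$. With $a=\max_i\Pr(A_i)$, every shuffle therefore satisfies $N\Pr(\theta\cap A_1\cap A_2)\ge a-2N\varepsilon$.

Let $\alpha_i$ be the image of $\Pr$ restricted to $A_i$ under the tuple of stages of agent $i$. Let $\kappa_\theta$ be $N$ times the image of $\Pr$ restricted to $\theta\cap A_1\cap A_2$ under the pair of tuples. Its marginals are at most $\alpha_1$ and $\alpha_2$. Let $\theta'$ be $\theta$ with the letters $x$ and $y$ exchanged. Adding the transpose of $\kappa_{\theta'}$ to $\kappa_\theta$ shows that $\alpha_1+\alpha_2$ is $4N\varepsilon$-blind. By Lemma 16,
$$\Pr(x_k)\le\varepsilon+\Pr(A_1)\le\varepsilon+4Nc_r\,\varepsilon\lg^{(r)}T .$$
Since $\lg^{(r)}T=O(\lg^{(r)}|\Omega|)$ for a fixed program, this proves (b). ∎

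### 5.2. Negation by iteration

In [4], negation is evaluated on the current state while the ensemble iterates from the empty interpretation. A program is called *well-behaved* if this iteration converges. We show that convergence is not enough for a decision procedure.

An *iterated program* has clauses as in Definition 2, but has no priorities and allows negated atoms in bodies. At step $0$ all atoms are false. At each later step, a sound cell keeps its atoms and adds those whose clauses fire on the previous state. (Keeping atoms amounts to adding the clauses $x\to x$.) A faulty cell outputs a fixed set from step $1$ onwards. The iteration converges on every model. Robust entailment is defined as before, using its limit.

The proof below represents numbers by stages of an induction, an idea used for inflationary modal logic in [5].

**Theorem 17.** *Robust entailment is undecidable for iterated programs with two agents.*

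**Proof.** We reduce from the halting problem for deterministic two-counter machines [12]. An instruction has a source state and a target state. It keeps, increments, decrements or tests for zero each counter, and a decrement requires a positive value. The halting state has no instruction. In every other configuration reached, exactly one instruction is enabled. We may assume that states have colours in $\{1,2\}$ that alternate, and that the initial state has a single instruction, which tests both counters for zero.

The situations encode the instructions $\iota$ and symbols $\mathit{start}_{c,i}$ and $\mathit{tick}_{c,i}$, for each counter $c$ and agent $i$. Writing $i'$ for the other agent, take the clauses
$$\Diamond_i\big(\mathit{start}_{c,i}\vee(\mathit{tick}_{c,i}\wedge a_{c,i'})\big)\to a_{c,i},\qquad K_i\,a_{c,i}\to a^+_{c,i},\qquad K_i\top\to o_i .$$
The *value* of counter $c$ in a cell of $i$ is $t-1$ if $a_{c,i}$ first holds there at step $t$, and $\infty$ if it never does.

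For an instruction $\iota$ whose source has colour $i$, let $\chi_\iota$ be the conjunction over both counters of the relevant formula below.

| Operation | Formula |
|---|---|
| keep | $a_{c,i}\leftrightarrow a_{c,i'}$ |
| increment | $a^+_{c,i}\leftrightarrow a_{c,i'}$ |
| decrement | $a_{c,i}\leftrightarrow a^+_{c,i'}$ |
| test for zero | $(a_{c,i}\leftrightarrow o_i)\wedge(a_{c,i}\leftrightarrow a_{c,i'})$ |

If both cells of a world are sound, then $\chi_\iota$ holds there at all steps exactly when $\iota$ takes the values in the cell of $i$ to those in the cell of $i'$. Add the clauses
$$\Diamond_i\bigvee_\iota(\iota\wedge\neg\chi_\iota)\to\mathit{err}_i,\qquad B_i^{\ge1/4}\bigvee\{\iota:\iota\text{ has source }q\}\to\mathit{out}_q ,$$
the latter for each state $q$ of colour $i$. The premise states that neither $\mathit{err}_i$ holds, and that a world carrying an instruction with target $q$ satisfies $\mathit{out}_q$. The conclusion states that the world does not carry the initial instruction.

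Suppose the machine halts, with computation $\gamma_0,\dots,\gamma_t$. Take a run with $\Pr(\mathrm{Exc})=\varepsilon$. Let $E_s$ be the set of worlds carrying an instruction whose source state, together with the values in the cell of the agent of that colour, is $\gamma_s$. A non-exceptional world that violates $\psi$ lies in $E_0$. For a non-exceptional world of $E_s$, the cell of the other agent has the values of $\gamma_{s+1}$, and at least a quarter of that cell lies in $E_{s+1}$. So $\Pr(E_s)\le\varepsilon+4\Pr(E_{s+1})$. Since $E_t$ is empty, $\Pr(\neg\psi)=O(\varepsilon)$.

Suppose the machine does not halt. Take worlds $\omega_0,\dots,\omega_t$, where $\omega_s$ has weight $2^{-s}$ and carries the instruction executed at $\gamma_s$. The cells $\{\omega_0\},\{\omega_0,\omega_1\},\dots,\{\omega_t\}$ represent $\gamma_0,\dots,\gamma_{t+1}$ and belong to the agents of the corresponding colours.

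We give these cells their counter values recursively. To give a cell of $i$ the value $0$ for counter $c$, add a world $\mathit{start}_{c,i}$ to it. To give it the value $v+1$, add a world $\mathit{tick}_{c,i}$. In either case, the new world opens a new cell of $i'$, and in the second case we give that cell the value $v$. Make the total added weight sufficiently small, and normalise.

No cell is faulty, and only $\omega_t$ is exceptional. Its probability is at most $2^{-t}$, while $\omega_0$ violates $\psi$ and has probability at least $1/3$. So the entailment is not robust. ∎

## 6. Conclusions and future work

We have determined what a recursive belief program guarantees when its local networks are only mostly correct. Over finite models with a common prior, and for any nesting of least and greatest fixed points, the answer is a linear program about the order of derivation within a single world. Every robust conclusion has a linear error bound and a local certificate.

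Two consequences follow for the design of neural-symbolic systems. Accuracy on all models of feasible size does not establish robustness. Also, the treatment of negation decides whether robustness can be verified in general: it can under the well-founded semantics, and it cannot under plain iteration.

Several questions remain. Our faults are placed adversarially, and independent random faults should allow more conclusions to survive. Our networks exchange truth values, and it would be useful to have an analogue for real-valued activations. Finally, the certificates (4) might serve as training objectives, so that an ensemble is learned together with a proof of its robustness.
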